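# The misspecified single index model with a Poincaré design: a fixed signal forces curvature in all but boundedly many directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the best least squares approximation of a bounded response by $f(\theta^\top X)$, $X\in\mathbb R^p$, with an unknown link $f$ that has three bounded derivatives. The model need not be correct. We assume that the design is centered, well conditioned and satisfies a Poincaré inequality, which covers well conditioned log-concave laws, and that the best fit explains a fixed amount of variance. We show that near its optima the risk is then strongly convex in $\theta$ outside a single subspace whose dimension is bounded independently of $p$.

As a consequence, least squares has excess risk of order $p/n+n^{-1/2}$ without any uniqueness or curvature assumption. This rate is minimax. For a sub-Gaussian design without a dimension-free Poincaré constant, no estimator does better than $\sqrt{p/n}$. Moreover, an $\varepsilon$-optimal direction can be found in time $p^C\exp(C\varepsilon^{-3/2})$ with $C$ independent of $\varepsilon$. If the conditional means are smooth in the direction and the index, time $(p/\varepsilon)^C$ suffices. The constants depend on the design constant, the smoothness and the signal, and are not explicit.

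*AMS Subject Classification:* Primary 62G08. Secondary 62C20, 62H12, 68Q32.

## 1 Finding the best direction without assuming that it stands out

Let $(Y_i,X_i)$, $i=1,\dots,n$, be independent copies of $(Y,X)\in\mathbb R\times\mathbb R^p$, $p\ge2$. The first step of the projection pursuit method of Friedman and Stuetzle [9] asks for a unit vector $\theta$ and a link $f$ that minimize
$$R(\theta,f)=\mathbb E\big(Y-f(\theta^\top X)\big)^2. \tag{1.1}$$
In general $\mathbb E[Y|X]$ is not a function of one index. The problem is not convex, and its solution need not be unique.

Root-$n$ theory for the direction goes back to Hall [11]. Ichimura [12] treats the correctly specified model, and Ichimura and Lee [13] the misspecified one. Andresen [1] gives a finite sample analysis of the sieve profile estimator, based on [2, 3]. Two features of that analysis are our starting point.

- Under misspecification it rests on a condition called (model bias). The profile risk must have a positive definite Hessian near its minimizer and must be larger by a fixed amount elsewhere. Which regression functions satisfy this is left open.
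- The estimator is computed by alternating maximization, started from a grid on the sphere whose size is exponential in $p$.

Both features are typical. Without curvature, uniform convergence gives an excess risk of order $\sqrt{p/n}$. Faster rates for nonconvex least squares are usually derived from a Bernstein or Morse condition, as in [17]. Some loss is unavoidable, since nonconvex classes can force the rate $n^{-1/2}$ [15, 18]. One might therefore expect that (1.1) costs $\sqrt{p/n}$ in the worst case.

On the computational side, the closest work is that of Diakonikolas, Kane, Kontonis, Tzamos and Zarifis [7] on halfspaces and ReLU regression with Gaussian design, extended in [21]. It computes a subspace of influential directions and searches it exhaustively. The dimension of the subspace grows as the accuracy $\varepsilon$ decreases, and the running time is $p^{\mathrm{poly}(1/\varepsilon)}$. For log-concave designs there are polynomial-time methods that come within a constant factor of the optimal error, for monotone links [24] and for halfspaces [25].

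We show that for a large class of designs most of the curvature that is usually assumed can be proved. It suffices that the best index explains a fixed amount of variance. The nonconvexity is then confined to a subspace whose dimension depends neither on $p$ nor on the accuracy (Theorem 2.1). Statistically, the slow rate is paid only in this subspace, and the minimax excess risk is
$$\frac pn+\frac1{\sqrt n}$$
(Theorems 2.2 and 2.3). Computationally, only this subspace needs a grid, so the exponent of $p$ does not depend on $\varepsilon$ (Theorem 2.4). To our knowledge these results are new even for Gaussian design.

**Remark 1.1.** Our assumptions are not weaker than those of [1] in every respect. We require a bounded response and a Poincaré inequality. Our statements concern the risk and not a limit law for the direction, which need not be identifiable here.

## 2 Main results

### 2.1 Assumptions

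Let $\mathbb S$ be the unit sphere of $\mathbb R^p$. Fix $\beta,L\ge1$ and $c>0$. The links range over
$$\mathcal F=\{f\in C^2(\mathbb R):\ |f|,|f'|,|f''|\le L,\ f''\text{ is }L\text{-Lipschitz}\}.$$
Put $\bar R(\theta)=\min_{f\in\mathcal F}R(\theta,f)$ and $R^*=\min_{\theta\in\mathbb S}\bar R(\theta)$. The minima exist by the Arzelà–Ascoli theorem. The following three conditions together are called $(\mathcal A)$.

**(Cond$_X$)** $\mathbb EX=0$, $\operatorname{Cov}X\succeq\beta^{-1}I$, and $\operatorname{Var}F(X)\le\beta\,\mathbb E|\nabla F(X)|^2$ for all locally Lipschitz $F$.

**(Cond$_Y$)** $|Y|\le1$.

**(signal)** $R^*\le\operatorname{Var}Y-c$.

**Remark 2.1.** A log-concave law satisfies the Poincaré inequality with a universal multiple of $\|\operatorname{Cov}X\|$. This is the Kannan–Lovász–Simonovits conjecture, now a theorem [4, 5]. So (Cond$_X$) holds for all centered log-concave designs whose covariance is bounded above and below. The law of $X$ is never assumed known.

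**Remark 2.2.** Nothing is assumed about the smoothness of $\mathbb E[Y|X]$. Suppose that $\theta^*$ minimizes $\mathbb E(Y-\mathbb E[Y|\theta^\top X])^2$ and that its conditional mean belongs to $\mathcal F$. Then $R^*$ is the minimum of (1.1) over all measurable links, which is the target of [1].

We use two weighted norms,
$$\|h\|_{(1)}=\sup_t\frac{|h|+|h'|}{1+|t|},\qquad \|h\|_{(2)}=\sup_t\frac{|h|+|h'|+|h''|}{(1+|t|)^L}.$$
One further condition is needed only in Theorems 2.1(c) and 2.4(b).

**(Cond$_f$)** For every $\theta\in\mathbb S$ there is a version $f_\theta\in\mathcal F$ of $\mathbb E[Y|\theta^\top X=\cdot\,]$, and $\|f_\theta-f_{\theta'}\|_{(2)}\le L|\theta-\theta'|$.

**Remark 2.3.** (Cond$_f$) holds in the following two cases, with $L$ independent of $p$. We prove this in Section 6.5.

1. $X$ is standard Gaussian, and the derivatives of $x\mapsto\mathbb E[Y|X=x]$ up to order three are bounded in operator norm by a fixed constant.
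2. $X=X_0+\sigma Z$, where $X_0$ is centered and log-concave with $\operatorname{Cov}X_0\preceq I$, $\sigma>0$ is fixed, and $Z$ is standard Gaussian and independent of $(X_0,Y)$. Here $Y$ is any response with $|Y|\le1$.

### 2.2 Some notation

The letter $C$ denotes constants that depend only on $\beta,L,c$. Its value may change from line to line. For a subspace $V$, let $\Pi^\perp$ be the orthogonal projection onto $V^\perp$. For a unit vector $a\in V$ and $w\in V^\perp$ with $|w|<1$, set
$$\theta_{a,w}=\sqrt{1-|w|^2}\;a+w\in\mathbb S.$$
Finally, let $b=c^2/(4\beta^2)$.

### 2.3 The shape of the risk

**Theorem 2.1.** *Assume $(\mathcal A)$. There are constants $d\in\mathbb N$, $\eta,\delta>0$ and $r\in(0,1/4]$, depending only on $\beta,L,c$, and a subspace $V$ with $\dim V\le d$, such that the following holds. Throughout, $\theta\in\mathbb S$, $f\in\mathcal F$, and $a$ is a unit vector in $V$.*

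*(a) If $R(\theta,f)\le R^*+\eta$, then $\theta=\theta_{a,w}$ with $|w|\le r$ and $R(a,f)\le R^*+\delta$.*

*(b) If $R(a,f)\le R^*+3\delta$, then the Hessian of $w\mapsto R(\theta_{a,w},f)$ lies between $bI$ and $CI$ on $\{w\in V^\perp:|w|\le2r\}$.*

*(c) If (Cond$_f$) holds and $\bar R(a)\le R^*+2\delta$, then on the same ball $w\mapsto\bar R(\theta_{a,w})$ is $b/2$-strongly convex with a $C$-Lipschitz gradient.*

**Remark 2.4.** Part (c) is the Hessian bound of the condition (model bias), proved in all but $d$ directions. The exception is necessary. If the design is Gaussian and $\mathbb E[Y|X]$ is a function of $X_1^2+X_2^2$, then $\bar R$ is constant along a great circle.

**Remark 2.5.** The constants come from an iteration and a compactness argument. We have no useful numerical bound on them.

### 2.4 Properties of the profile estimator

Let $(\tilde\theta,\tilde f)\in\mathbb S\times\mathcal F$ minimize $n^{-1}\sum_i(Y_i-f(\theta^\top X_i))^2$ up to an error of at most $n^{-1/2}$.

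**Theorem 2.2.** *Assume $(\mathcal A)$. For all $n$, $p$ and $x>0$, with probability at least $1-e^{-x}$,*
$$R(\tilde\theta,\tilde f)-R^*\le C\Big(\frac pn+\sqrt{\frac{1+x}{n}}\Big).$$

Thus $n\asymp p/\varepsilon+1/\varepsilon^2$ observations give accuracy $\varepsilon$, where uniform convergence asks for $p/\varepsilon^2$. Both terms are needed, and the Poincaré inequality cannot be replaced by a tail condition.

**Theorem 2.3.** *There are absolute constants $c_0,c_1,p_0>0$ with the following property. Let $c\le c_0$ and $n\ge p$, and let $\hat\theta$ be any estimator with values in $\mathbb S$. The suprema below run over all conditional laws of $Y\in\{-1,1\}$ that satisfy (signal).*

*(a) If $X$ is standard Gaussian, then $\sup\mathbb E[\bar R(\hat\theta)-R^*]\ge c_1(p/n+n^{-1/2})$.*

*(b) Let $X=JZ$, where $Z$ is standard Gaussian and $J$ is independent of $Z$ and uniform on $\{1,2\}$. If $p\ge p_0$, then $\sup\mathbb E[\bar R(\hat\theta)-R^*]\ge c_L\sqrt{p/n}$, where $c_L>0$ depends only on $L$.*

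### 2.5 Calculating a best direction

We count real arithmetic operations and allow eigendecompositions of symmetric matrices at polynomial cost. The algorithms are given $\beta,L,c$ and the constants that depend on them. In part (a), a finite net of $\mathcal F$, which depends only on $L$ and $\varepsilon$, is part of the algorithm, and its members are evaluated at unit cost.

**Theorem 2.4.** *Assume $(\mathcal A)$ and let $0<\varepsilon\le1/2$. With probability at least $0.9$, one can compute $\hat\theta\in\mathbb S$ with $\bar R(\hat\theta)\le R^*+\varepsilon$ using*

*(a) at most $p^C\exp(C\varepsilon^{-3/2})$ observations and operations;*

*(b) at most $(p/\varepsilon)^C$ observations and operations, if (Cond$_f$) also holds.*

**Remark 2.6.** Take $X_0$, $\sigma$ and $Y$ as in case 2 of Remark 2.3. Part (b) is then a fully polynomial approximation scheme for maximizing the smoothed index $\operatorname{Var}\mathbb E[Y\mid\theta^\top X_0+\sigma Z_1]$, provided its maximum is at least $c$. The response is otherwise arbitrary.

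**Remark 2.7.** Statistical query lower bounds of the form $p^{\mathrm{poly}(1/\varepsilon)}$ for agnostic learning [8] do not conflict with the theorem, which requires smooth links and a fixed signal. We do not claim that the algorithms attain the sample size of Theorem 2.2.

## 3 Two technical points

### 3.1 Choice of the link class

For $\theta\in\mathbb S$ and a unit vector $v$, write $T=\theta^\top X$ and $N=v^\top X$. Links are evaluated at $T$ in what follows. Define
$$H(\theta,f,v)=2\,\mathbb E\big[f'^2N^2-(Y-f)f''N^2+(Y-f)f'T\big], \tag{3.1}$$
$$K(\theta,f,h,v)=\mathbb E\big[N\{(Y-f)h'-f'h\}\big]. \tag{3.2}$$
For $v\perp\theta$, $H$ is the second derivative of the risk along the great circle in direction $v$. The form $K$ measures the coupling between direction and link.

The two terms of $H$ that contain the residual $Y-f$ vanish in a correct model. They are the reason for assuming curvature otherwise. We use three properties of $\mathcal F$: it is convex, it is invariant under shifts, and it is invariant under $f\mapsto f(s\,\cdot)$ for $0\le s\le1$. If $f$ is optimal and $N$ is independent of $(Y,T)$, these properties give both terms a favorable sign. So optimizing over the link is what produces curvature.

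### 3.2 Choice of the subspace

We therefore want $v^\top X$ to be nearly independent of $(Y,\theta^\top X)$ for all $v\perp V$. This requirement is circular, because $\theta$ is itself close to $V$. We resolve it with an increasing chain of subspaces and the pigeonhole principle, as in proofs of regularity lemmas.

Influential subspaces are used in [7], and chains of them in [6], in both cases for Gaussian design. Variance bounds for Appell polynomials under a Poincaré inequality appear in [16] and in the recent work on the Kannan–Lovász–Simonovits conjecture. Placing a grid on the few nonconvex coordinates follows Vavasis [23].

## 4 Synopsis of the tools

Besides symmetrization, the bounded differences inequality, and the lemmas of Le Cam and Fano [22], we use four results. Covering numbers are denoted by $\mathcal N$.

**(T1)** [10] If $X$ satisfies a Poincaré inequality and $F$ is 1-Lipschitz, then $\mathbb P(|F(X)-\mathbb EF(X)|>t)\le Ce^{-t/C}$, with $C$ depending only on the Poincaré constant.

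**(T2)** [19, Theorem 1.1] Let $X$ be isotropic. Suppose that $\mathbb P(|PX|^2>t)\le At^{-2}$ for every orthogonal projection $P$ and all $t>A\operatorname{rank}P$. Then $\mathbb E\|n^{-1}\sum_iX_iX_i^\top-I\|\le1/2$ for $n\ge C(A)\,p$.

**(T3)** [20, Chapter 2] The expected supremum of a centered Gaussian process with canonical metric $\varrho$ on $\mathcal T$ is equivalent to $\gamma_2(\mathcal T,\varrho)$ up to universal factors. The functional $\gamma_2$ is monotone in the metric. Up to universal factors,
$$\gamma_2(\mathcal T,\varrho)\lesssim\int_0^\infty\!\sqrt{\log\mathcal N(\mathcal T,\varrho,u)}\,du,\qquad \gamma_2(\mathcal T_1\times\mathcal T_2,\varrho_1+\varrho_2)\lesssim\gamma_2(\mathcal T_1,\varrho_1)+\gamma_2(\mathcal T_2,\varrho_2).$$

**(T4)** [14] The restrictions of $\mathcal F$ to a unit interval have log-covering number at most $Cu^{-1/2}$ at scale $u\le1$ in the $C^1$ norm.

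The region $|t|>4L/u$ contributes at most $u$ to the $\|\cdot\|_{(1)}$-distance between two members of $\mathcal F$. Applying (T4) on the remaining $C/u$ unit intervals gives
$$\log\mathcal N(\mathcal F,\|\cdot\|_{(1)},u)\le Cu^{-3/2},\qquad u\le1. \tag{4.1}$$

## 5 Derivation of the main results

### 5.1 Preliminary calculations

By (T1), all moments of $v^\top X$ are bounded uniformly in $|v|\le1$. For $f\in\mathcal F$ and $|\theta|\le1$, the derivatives of $R$ in $\theta$ are
$$\nabla R[v]=-2\,\mathbb E[(Y-f)f'\,v^\top X],\qquad \nabla^2R[v,v]=2\,\mathbb E[\{f'^2-(Y-f)f''\}(v^\top X)^2].$$
The function in braces is bounded and Lipschitz in the index. Hence $R$, $\nabla R$ and $\nabla^2R$ are bounded by $C$ and $C$-Lipschitz in $\theta$, in operator norm. Also $R$ and $\nabla R$ are $C$-Lipschitz in $f$ with respect to $\|\cdot\|_{(1)}$.

On $|w|\le1/2$, the map $w\mapsto\theta_{a,w}$ is 2-Lipschitz, and its derivatives up to order three are bounded by absolute constants. So the same properties hold for $w\mapsto R(\theta_{a,w},f)$. The gradient of this function is also $C$-Lipschitz in $a$. Its second derivative at $w=0$ in the direction of a unit vector $v\in V^\perp$ is $H(a,f,v)$.

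### 5.2 Regular subspaces

Let $0<\gamma<1$. We call $V$ **$\gamma$-regular** if every $\theta\in\mathbb S$ can be written as $\theta=u+z+w$ with
$$|u|\le1,\qquad|z|\le\gamma,\qquad|\Pi^\perp\theta|\le|w|\le1,$$
in such a way that
$$\big|\operatorname{Cov}\big(Y^i(u^\top X)^j,\ (v^\top X)^k\big)\big|\le\gamma,\qquad0\le i,j,k\le\lceil1/\gamma\rceil, \tag{5.1}$$
both for $v=w$ and for every unit vector $v\in V^\perp$. A $\gamma$-regular subspace is also $\gamma'$-regular for $\gamma'>\gamma$.

**Lemma 5.1.** *Assume (Cond$_X$) and (Cond$_Y$). There is a constant $C_\gamma$, depending only on $\gamma$ and $\beta$, such that a $\gamma$-regular subspace of dimension at most $C_\gamma$ exists. Such a subspace can be computed with probability $0.99$ from $p^{C_\gamma}$ observations in $p^{C_\gamma}$ operations.*

**Lemma 5.2.** *For every $\omega>0$ there is $\gamma(\omega)>0$, depending only on $\omega,\beta,L,c$, with the following property. Assume $(\mathcal A)$, let $V$ be $\gamma(\omega)$-regular, and let $R(\theta,f)\le R^*+\gamma(\omega)$. Then for all unit vectors $v\in V^\perp$ and all $h\in C^2(\mathbb R)$ with $\|h\|_{(2)}<\infty$,*
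$$|\Pi^\perp\theta|\le\omega,\qquad H(\theta,f,v)\ge2b-\omega,\qquad|K(\theta,f,h,v)|\le\omega\|h\|_{(2)}.$$

### 5.3 Proof of Theorem 2.1

Put $\omega=b/(16L)$ and $\delta=\gamma(\omega)/3$. Choose $r\le1/4$ small in terms of $\delta$, $b$ and the constants of Section 5.1, as required below. Put $\eta=\min\{\delta/2,\gamma(r)\}$. Let $V$ be any $\gamma$-regular subspace with $\gamma=\min\{\gamma(\omega),\gamma(r)\}$ and dimension at most $d:=C_\gamma$.

(a) Lemma 5.2 gives $|\Pi^\perp\theta|\le r$. So $\theta=\theta_{a,w}$ with $w=\Pi^\perp\theta$, and $R(a,f)\le R^*+\eta+Cr\le R^*+\delta$.

(b) By Lemma 5.2, the Hessian at $w=0$ is at least $(3b/2)I$. It is bounded and $C$-Lipschitz in $w$, so the claim follows for small $r$.

(c) Let $|w|,|w'|\le2r$. Write $\theta=\theta_{a,w}$, $\theta'=\theta_{a,w'}$, $f=f_\theta$ and $h=f_{\theta'}-f_\theta$. Then
$$R(a,f)\le\bar R(\theta)+Cr\le\bar R(a)+2Cr\le R^*+3\delta,$$
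so (b) and Lemma 5.2 apply to $(a,f)$. Keeping $f$ and $h$ fixed, define
$$\Gamma(y)=\mathbb E\big[\{Y-f(\theta_{a,y}^\top X)\}\,h(\theta_{a,y}^\top X)\big].$$
Since $f_\theta$ and $f_{\theta'}$ are conditional means,
$$\Gamma(w)=0,\qquad\Gamma(w')=\mathbb E\,h(\theta'^\top X)^2=R(\theta',f)-\bar R(\theta').$$

The derivative of $\Gamma$ at $0$ in a unit direction $v$ is $K(a,f,h,v)$. The function $(Y-f)h'-f'h$ and its derivative in the index are bounded by $C\|h\|_{(2)}(1+|t|)^L$. Hence $|\nabla\Gamma(y)|\le(\omega+Cr)\|h\|_{(2)}$ for $|y|\le2r$. By (Cond$_f$), $\|h\|_{(2)}\le2L|w'-w|$. For small $r$ we obtain
$$0\le R(\theta',f)-\bar R(\theta')\le2L(\omega+Cr)|w'-w|^2\le\tfrac b4|w'-w|^2.$$

Let $G$ be the gradient of $y\mapsto R(\theta_{a,y},f)$ at $y=w$. Combining the last display with (b) gives
$$\tfrac b4|w'-w|^2\le\bar R(\theta')-\bar R(\theta)-G^\top(w'-w)\le C|w'-w|^2.$$
This holds for all $w,w'$ in the ball, which proves (c). ∎

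### 5.4 Proof of Theorem 2.2

The key fact is that the near-optimal directions lie in a thin tube around a set whose entropy does not depend on $p$. Let $\Theta_\varepsilon=\{\theta\in\mathbb S:\bar R(\theta)\le R^*+\varepsilon\}$.

**Lemma 5.3.** *Assume $(\mathcal A)$. There is a set $\mathcal S\subset\mathbb S$ with $\log\mathcal N(\mathcal S,|\cdot|,u)\le Cu^{-3/2}$ for $u\le1$, such that for every $\varepsilon>0$ each point of $\Theta_\varepsilon$ is within distance $C\sqrt\varepsilon$ of $\mathcal S$.*

The loss $\ell_{\theta,f}=(Y-f(\theta^\top X))^2$ is bounded, so we may assume $n\ge Cp$. Let $\mathbf X$ be the $n\times p$ design matrix.

The vector $X'=(\operatorname{Cov}X)^{-1/2}X$ is isotropic with Poincaré constant at most $\beta^2$. By (T1), applied to $|PX'|$, it satisfies the hypothesis of (T2). Since $\operatorname{Cov}X\preceq\beta I$, we get $\mathbb E\|\mathbf X\|\le C\sqrt n$.

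Let $P_n$ be the empirical measure and put
$$D(\varepsilon)=\sup_{\theta\in\Theta_\varepsilon,\,f\in\mathcal F}|(P_n-\mathbb P)\ell_{\theta,f}|.$$
Symmetrize with independent standard Gaussian multipliers $\xi=(\xi_i)$. Given the data, the process $\sum_i\xi_i\ell_{\theta,f}(Y_i,X_i)$ is Gaussian. The canonical distance between $(\theta,f)$ and $(\theta^\circ,f^\circ)$ is at most
$$C|\mathbf X(\theta-\theta^\circ)|+C(\sqrt n+\|\mathbf X\|)\,\|f-f^\circ\|_{(1)}.$$
By (T3) and (4.1), the conditional expected supremum of its absolute value is at most
$$C\,\mathbb E_\xi\sup_{\theta\in\Theta_\varepsilon}\xi^\top\mathbf X\theta+C(\sqrt n+\|\mathbf X\|).$$
By Lemma 5.3 and the entropy integral in (T3),
$$\mathbb E_\xi\sup_{\theta\in\Theta_\varepsilon}\xi^\top\mathbf X\theta\le C\sqrt\varepsilon\,\mathbb E_\xi|\mathbf X^\top\xi|+\mathbb E_\xi\sup_{\theta\in\mathcal S}\xi^\top\mathbf X\theta\le C\|\mathbf X\|(\sqrt{\varepsilon p}+1).$$
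Therefore
$$\mathbb ED(\varepsilon)\le C\big(\sqrt{\varepsilon p/n}+n^{-1/2}\big).$$

Put $\varepsilon_0=C_1\big(p/n+\sqrt{(1+x)/n}\big)$ with $C_1\ge1$, and $\varepsilon_j=2^j\varepsilon_0$. By the bounded differences inequality, with probability at least $1-\sum_{j\ge1}e^{-x-j}\ge1-e^{-x}$ we have, for all $j\ge1$,
$$2D(\varepsilon_j)+n^{-1/2}\le C\Big(\sqrt{\varepsilon_jp/n}+\sqrt{(1+x+j)/n}\Big)\le\frac{C\varepsilon_j}{\sqrt{C_1}}.$$
Choose $C_1$ so that the right side is at most $\varepsilon_{j-1}$.

Suppose that the excess risk of $(\tilde\theta,\tilde f)$ lies in $(\varepsilon_{j-1},\varepsilon_j]$ for some $j\ge1$. Then $\tilde\theta$ and every optimal direction belong to $\Theta_{\varepsilon_j}$. By the definition of the estimator, the excess risk is at most $2D(\varepsilon_j)+n^{-1/2}\le\varepsilon_{j-1}$. This is a contradiction, so the excess risk is at most $\varepsilon_0$. ∎

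### 5.5 Proof of Theorem 2.4

It suffices to reach accuracy $C\varepsilon$ for all $\varepsilon$ below a constant.

**The subspace.** Compute $V$ by Lemma 5.1, with the value of $\gamma$ fixed in Section 5.3. This costs $p^C$, whatever $\varepsilon$ is. With probability $0.99$, Theorem 2.1 holds for this $V$.

**The grid.** Let $a$ run through an $\varepsilon$-net of the unit sphere of $V$, of size at most $(C/\varepsilon)^d$. In case (a), let $f$ also run through an $\varepsilon$-net of $\mathcal F$ in $\|\cdot\|_{(1)}$, of size at most $\exp(C\varepsilon^{-3/2})$. Each choice defines a function on $\{w\in V^\perp:|w|\le2r\}$:
$$\varphi(w)=R(\theta_{a,w},f)\ \text{ in case (a)},\qquad\varphi(w)=\bar R(\theta_{a,w})\ \text{ in case (b)}.$$
By Theorem 2.1(a), an optimal pair has the form $(\theta_{a^*,w^*},f^*)$ with $|w^*|\le r$ and $R(a^*,f^*)\le R^*+\delta$. Consider the choice nearest to $a^*$, and in case (a) also to $f^*$. Its function satisfies $\varphi(w^*)\le R^*+C\varepsilon$. By Theorem 2.1(b) or (c), it is $b/2$-strongly convex with a $C$-Lipschitz gradient. We call this choice good.

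**Evaluation.** Any value $\varphi(w)$ can be estimated within $\zeta$, with failure probability $\alpha$, from $\mathrm{poly}(1/\zeta)\log(1/\alpha)$ fresh observations. In case (a) use the sample mean of the loss.

In case (b), let $\theta=\theta_{a,w}$. Partition the line into intervals of length at most $s$ inside $[-1/s,1/s]$ and two half-lines. Let $q_j=\mathbb P(T\in I_j)$ and $m_j=\mathbb E[Y1\{T\in I_j\}]$ for the cells $I_j$. Since $f_\theta$ is bounded and Lipschitz, Chebyshev's inequality gives
$$0\le\mathbb EY^2-\sum_jm_j^2/q_j-\bar R(\theta)\le L^2(1+\beta)s^2.$$
The map $(m,q)\mapsto m^2/q$, with $0/0=0$, is Lipschitz on the cone $|m|\le q$. So Hoeffding's inequality applies to the plug-in estimate with $s\asymp\sqrt\zeta$.

**Descent.** Take $\zeta=\varepsilon^2/p$. For every choice, run $C\log(1/\varepsilon)$ steps of projected gradient descent on $|w|\le r$, starting from $0$, with a small constant step size. Use finite differences of step $\sqrt\zeta$ in an orthonormal basis of $V^\perp$.

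For the good choice the gradient error is at most $C\sqrt{p\zeta}=C\varepsilon$. The exact iteration is a contraction with a constant factor below one, and its fixed point is the minimizer of $\varphi$ on $|w|\le r$. So the run ends within $C\varepsilon$ of that minimizer, at a value of at most $R^*+C\varepsilon$.

Return the end point with the smallest estimated value. Choose $\alpha$ so that all evaluations succeed together with probability $0.99$. The output then has $\bar R(\hat\theta)\le R^*+C\varepsilon$. The total cost is $p^C$ plus the number of choices times a polynomial in $p/\varepsilon$. ∎

## 6 Proofs

### 6.1 Proof of Lemma 5.1

Let $m=\lceil1/\gamma\rceil$. In this proof $C_\gamma$ may change from line to line, and $|\cdot|$ denotes the Frobenius norm of a tensor.

**Appell tensors.** Define symmetric tensors $A_k(x)$ by
$$\frac{e^{\xi^\top x}}{\mathbb Ee^{\xi^\top X}}=\sum_{k\ge0}\frac{A_k(x)[\xi^{\otimes k}]}{k!}.$$
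Then $A_0=1$ and $\mathbb EA_k(X)=0$ for $k\ge1$. For a symmetric $k$-tensor $Q$ we have $\partial_i\langle Q,A_k\rangle=k\langle Q(e_i,\cdot),A_{k-1}\rangle$. The Poincaré inequality and induction on $k$ give
$$\mathbb E\langle Q,A_k(X)\rangle^2\le\beta^k(k!)^2|Q|^2. \tag{6.1}$$
Multiplying the generating function by $\mathbb Ee^{\xi^\top X}$ gives
$$(v^\top x)^k-\mathbb E(v^\top X)^k=\sum_{s=1}^k\binom ks\,\mathbb E(v^\top X)^{k-s}\,A_s(x)[v^{\otimes s}]. \tag{6.2}$$

For $0\le i,j\le m$ and $1\le k\le m$, let
$$B^{ijk}=\mathbb E\big[Y^iX^{\otimes j}\otimes A_k(X)\big].$$
For a $j$-tuple $e$ of unit vectors, let $B^{ijk}_e$ be the contraction of the first $j$ indices with $e$. We regard it as a $p\times p^{k-1}$ matrix. By (6.1), duality and (T1), $|B_e^{ijk}|\le C_\gamma$.

**The chain.** Put $l^*=\lceil\gamma^{-2}\rceil$. We define numbers $d_l$ and $\kappa_l\le1$ recursively, depending only on $\gamma$ and $\beta$. Let $\hat B^{ijk}$ be any tensors within Frobenius distance $\min_{l<l^*}\kappa_l$ of $B^{ijk}$.

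Start with $V_0=\{0\}$ and $d_0=0$. Given $V_l$ with $\dim V_l\le d_l$, form
$$M_l=\sum_{i,j,k,e}\hat B^{ijk}_e(\hat B^{ijk}_e)^\top,$$
where $e$ runs through all $j$-tuples from an orthonormal basis of $V_l$. Let $V_{l+1}$ be spanned by $V_l$ and the eigenvectors of $M_l$ with eigenvalue above $\kappa_l^2$. Since $\operatorname{tr}M_l\le C_\gamma(1+d_l)^m$, we may take
$$d_{l+1}=d_l+C_\gamma(1+d_l)^m\kappa_l^{-2}.$$

Let $v\perp V_{l+1}$ with $|v|\le1$. Then $|v^\top\hat B_e^{ijk}|\le\kappa_l$, and hence $|B_e^{ijk}[v^{\otimes k}]|\le2\kappa_l$. Let $u\in V_l$ with $|u|\le1$. Expanding $u$ in the basis of $V_l$ and using (6.2), we find
$$\big|\operatorname{Cov}\big(Y^i(u^\top X)^j,(v^\top X)^k\big)\big|\le C_\gamma(1+d_l)^{m/2}\kappa_l.$$
Choose $\kappa_l$ so that the right side is at most $\gamma$.

**Regularity.** Put $V=V_{l^*}$ and let $\Pi_l$ be the projection onto $V_l$. For $\theta\in\mathbb S$ the increments $(\Pi_{l+1}-\Pi_l)\theta$ are orthogonal. So one of them, with $l<l^*$, has length at most $\gamma$. Call it $z$, and set $u=\Pi_l\theta$ and $w=\theta-\Pi_{l+1}\theta$. Both $w$ and $V^\perp$ are orthogonal to $V_{l+1}$, which gives (5.1). Also $|w|\ge|\Pi^\perp\theta|$. Taking $\hat B=B$ proves existence.

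**Estimation.** Each entry of $B^{ijk}$ is a polynomial, of complexity bounded in terms of $m$, in the moments $\mathbb E[Y^iX_{i_1}\cdots X_{i_s}]$ with $s\le2m$. There are at most $C_\gamma p^{2m}$ such moments, and the underlying variables have second moments at most $C_\gamma$.

By Chebyshev's inequality, all sample moments are within $t\le1$ of their means with probability at least $1-C_\gamma p^{2m}/(nt^2)$. On this event the plug-in tensors have Frobenius error at most $C_\gamma p^mt$. So $n=C_\gamma p^{4m}$ observations suffice, and the construction takes polynomially many operations. ∎

### 6.2 Proof of Lemma 5.2

Suppose that the lemma fails for some $\omega$. Then there is a sequence of models, indexed by $\nu$ and of arbitrary dimensions, that satisfy $(\mathcal A)$ with the same constants. They come with $1/\nu$-regular subspaces and pairs with $R_\nu(\theta_\nu,f_\nu)\le R_\nu^*+1/\nu$. For each $\nu$, one of the three conclusions fails, for some $v_\nu$ and some $h_\nu$ with $\|h_\nu\|_{(2)}\le1$. We may assume that $V_\nu^\perp\neq\{0\}$, since otherwise there is nothing to prove.

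**Passing to a limit.** Write $\theta_\nu=u_\nu+z_\nu+w_\nu$ as in the definition of regularity. By (T1), the vectors
$$(Y,\ u_\nu^\top X,\ w_\nu^\top X,\ v_\nu^\top X)$$
have uniformly exponential tails. Along a subsequence they converge in law and in all moments to some $(Y,U,W,N)$. We may also assume that $f_\nu\to f\in\mathcal F$ locally in $C^2$, that $h_\nu\to h$ locally in $C^1$, and that $R_\nu^*\to R_\infty$. Note that $z_\nu^\top X\to0$ in $L^2$. All expectations below converge, because the integrands converge locally uniformly and grow at most polynomially.

By (5.1), the mixed moments of $(Y,U)$ and $W$ factorize. A law with exponential moments is determined by its moments, so $W$ is independent of $(Y,U)$. The same holds for $N$. Moreover $\mathbb EW=\mathbb EN=0$ and $\mathbb EN^2\ge1/\beta$.

Since $|u_\nu|\le1$ and $\mathcal F$ is invariant under contractions, $x\mapsto g(u_\nu^\top x)$ is an admissible single index fit for every $g\in\mathcal F$. Hence
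$$\mathbb E(Y-f(U+W))^2=R_\infty\le\mathbb E(Y-g(U))^2\qquad\text{for all }g\in\mathcal F. \tag{6.3}$$

For any square integrable $F$ we have $\mathbb E(Y-F)^2\ge\operatorname{Var}Y-2\sqrt{\operatorname{Var}F}$, because $\operatorname{Var}Y\le1$. So (signal) gives $\operatorname{Var}f(U+W)\ge c^2/4$. Applying the Poincaré inequality to $f_\nu(\theta_\nu^\top X)$ and passing to the limit, we get
$$\mathbb Ef'(U+W)^2\ge c^2/(4\beta). \tag{6.4}$$

**The component $W$ vanishes.** The function $g(t)=\mathbb Ef(t+W)$ belongs to $\mathcal F$. By independence,
$$R_\infty=\mathbb E(Y-g(U))^2+\mathbb E\big(f(U+W)-g(U)\big)^2.$$
By (6.3), the last term is zero. By continuity and independence, $f(t+s)=g(t)$ for all $t$ in the support of $U$ and all $s$ in the support of $W$.

The law of $W$ inherits the Poincaré inequality for bounded smooth test functions with bounded derivative. Its support is therefore an interval: a smooth step placed inside a gap would have positive variance and zero energy. If this interval had positive length, then $f'(U+W)=0$ almost surely, contrary to (6.4). So $W=0$, and
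$$|\Pi^\perp\theta_\nu|^2\le|w_\nu|^2\le\beta\,\mathbb E(w_\nu^\top X)^2\to0.$$

**Curvature.** Now (6.3) says that $f$ minimizes $\mathbb E(Y-g(U))^2$ over the convex set $\mathcal F$. Thus
$$\mathbb E\big[(Y-f(U))(g(U)-f(U))\big]\le0\qquad\text{for all }g\in\mathcal F.$$
Take $g(t)=\{f(t+s)+f(t-s)\}/2$, divide by $s^2/2$ and let $s\to0$. Then take $g(t)=f((1-s)t)$, divide by $s$ and let $s\downarrow0$. Dominated convergence gives, with links evaluated at $U$,
$$\mathbb E[(Y-f)f'']\le0,\qquad\mathbb E[(Y-f)f'U]\ge0.$$
Since $N$ is independent of $(Y,U)$, the quantities $H(\theta_\nu,f_\nu,v_\nu)$ converge to
$$2\,\mathbb EN^2\big(\mathbb Ef'^2-\mathbb E[(Y-f)f'']\big)+2\,\mathbb E[(Y-f)f'U]\ \ge\ \frac2\beta\cdot\frac{c^2}{4\beta}=2b.$$
Finally,
$$K(\theta_\nu,f_\nu,h_\nu,v_\nu)\to\mathbb EN\cdot\mathbb E[(Y-f)h'-f'h]=0.$$
So all three conclusions hold for large $\nu$ in the subsequence, which is a contradiction. ∎

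### 6.3 Proof of Lemma 5.3

Let $\mathcal P$ be the set of pairs $(a,f)$ with $a\in V\cap\mathbb S$, $f\in\mathcal F$ and $R(a,f)\le R^*+\delta$. For such a pair, let $w(a,f)$ minimize $\varphi(w)=R(\theta_{a,w},f)$ over $|w|\le r$. Put
$$\mathcal S=\{\theta_{a,w(a,f)}:(a,f)\in\mathcal P\}.$$
This set is not empty, by Theorem 2.1(a).

Consider two pairs $(a,f)$ and $(a^\circ,f^\circ)$ in $\mathcal P$, with functions $\varphi,\varphi^\circ$ and minimizers $w,w^\circ$. Strong convexity and the two first order conditions give
$$b|w-w^\circ|^2\le\big(\nabla\varphi(w)-\nabla\varphi(w^\circ)\big)^\top(w-w^\circ)\le\big(\nabla\varphi^\circ(w^\circ)-\nabla\varphi(w^\circ)\big)^\top(w-w^\circ).$$
By Section 5.1, it follows that $|w-w^\circ|\le C(|a-a^\circ|+\|f-f^\circ\|_{(1)})$. Thus $\mathcal S$ is a Lipschitz image of $\mathcal P$. The entropy bound follows from (4.1) and $\dim V\le d$.

Let $\theta\in\Theta_\varepsilon$ with $\varepsilon\le\eta$, and let $f$ be an optimal link for $\theta$. By Theorem 2.1(a), $\theta=\theta_{a,w}$ with $|w|\le r$ and $(a,f)\in\mathcal P$. By Theorem 2.1(b),
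$$\tfrac b2|w-w(a,f)|^2\le R(\theta,f)-R(\theta_{a,w(a,f)},f)\le\varepsilon.$$
So $\theta$ is within $C\sqrt\varepsilon$ of $\mathcal S$. For $\varepsilon>\eta$ this is trivial, since the sphere has diameter 2. ∎

### 6.4 Proof of Theorem 2.3

The Kullback–Leibler divergence between two $\{-1,1\}$-valued variables with means $\mu,\mu'\in[-3/4,3/4]$ is at most $3(\mu-\mu')^2$. We also use
$$\bar R(\theta)\ge\operatorname{Var}Y-\Psi(\theta),\qquad\Psi(\theta)=\operatorname{Var}\mathbb E[Y|\theta^\top X].$$
Let $\lambda_k$ be the coefficients of $\cos t$ in the orthonormal Hermite basis $(H_k)$. They vanish for odd $k$. Put $s^2=\sum_{k\ge2}\lambda_k^2>0$. For standard Gaussian $X$ and unit vectors $v,\theta$, Mehler's formula reads $\mathbb E[H_k(v^\top X)|\theta^\top X]=(v^\top\theta)^kH_k(\theta^\top X)$.

**(a), the term $n^{-1/2}$.** For $0<\tau\le1$ consider the two regression functions
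$$g_\pm(x)=\tfrac14\{(1\pm\tau)\cos x_1+(1\mp\tau)\cos x_2\}.$$
Under $g_+$, the conditional mean given $X_1$ lies in $\mathcal F$. So $R^*\le\operatorname{Var}Y-(1+\tau)^2s^2/16$, and (signal) holds for $c\le s^2/16$. If $|\theta_1|\le|\theta_2|$, then
$$\Psi(\theta)=\tfrac1{16}\sum_{k\ge2}\lambda_k^2\big\{\theta_1^k+\theta_2^k+\tau(\theta_1^k-\theta_2^k)\big\}^2\le s^2/16.$$
The excess risk of such a $\theta$ is at least $\tau s^2/8$. Under $g_-$ the same holds when $|\theta_2|\le|\theta_1|$. The divergence between the two sample laws is at most $3n\tau^2$. Le Cam's lemma with $\tau=n^{-1/2}/4$ gives a lower bound of order $n^{-1/2}$.

**(a), the term $p/n$.** Let $g_v(x)=\frac12\cos(v^\top x)$. Then $R^*=\operatorname{Var}Y-s^2/4$, and
$$\bar R(\theta)-R^*\ge\tfrac14s^2\{1-(\theta^\top v)^2\}.$$
The expression in braces is the squared sine of the angle between the two lines, and this sine is a metric.

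Take $2^{p-1}$ points $w_j$ of the unit ball of $e_1^\perp$ at mutual distance at least $1/2$. Put $v_j=\sqrt{1-\tau^2|w_j|^2}\,e_1+\tau w_j$ with $\tau\le1/2$. The corresponding lines are separated by a constant multiple of $\tau$, and the divergences are at most a constant multiple of $n\tau^2$. Fano's lemma, with $\tau^2$ a small multiple of $p/n$, gives the order $p/n$ for $p\ge p_0$. For $p<p_0$ this term is dominated by a constant times $n^{-1/2}$.

**(b)** Put $\mu(1)=1/2$ and $\mu(2)=-1/2$, and first let $\mathbb E[Y|J,Z]=\mu(J)$. The risk $R_0(f)$ then does not depend on $\theta$. Let $f_0$ minimize it over $\mathcal F$, and let $\|\cdot\|$ be the $L^2$ norm under the law of $JZ_1$. By convexity,
$$R_0(f)\ge R_0(f_0)+\|f-f_0\|^2.$$
With $\kappa=\mathbb E[Y\cos(JZ_1)]=(e^{-1/2}-e^{-2})/4>0$ we have $R_0(\kappa\cos)\le1-\kappa^2$. In particular, $f_0$ is not constant.

For $v\in\mathbb S$ and $0<\tau\le\kappa/4$, now let
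$$\mathbb E[Y|J,Z]=\mu(J)+\tau\chi_v,\qquad\chi_v=\frac{f_0(v^\top X)-\mathbb E[f_0(v^\top X)|J]}{2L}.$$
Then $|\chi_v|\le1$, $\operatorname{Var}Y=1$ and
$$R(\theta,f)=R_0(f)-2\tau\,\mathbb E[\chi_vf(\theta^\top X)].$$
The link $\kappa\cos$ shows that (signal) holds for $c\le\kappa^2/2$.

By Mehler's formula given $J$, we have $\mathbb E[\chi_vf_0(\theta^\top X)]=q(\theta^\top v)$, where $q(\rho)=\sum_{k\ge1}\alpha_k\rho^k$ with $\alpha_k\ge0$. The number $q(1)$ is positive and depends only on $L$. It follows that $R^*\le R_0(f_0)-2\tau q(1)$, while
$$R(\theta,f)\ge R_0(f_0)+\|f-f_0\|^2-2\tau\|f-f_0\|-2\tau q(\theta^\top v)\ge R_0(f_0)-\tau^2-2\tau q(\theta^\top v).$$
If $|\theta^\top v|\le0.9$ and $\tau\le q(1)/10$, the excess risk is therefore at least $\tau q(1)/10$.

For $p\ge p_0$ there are exponentially many unit vectors $v$ whose pairwise inner products are at most $1/2$ in absolute value. No $\theta$ satisfies $|\theta^\top v|>0.9$ for two of them. The divergences are at most $12n\tau^2$, even if $J$ is observed. Fano's lemma, with $\tau$ a small multiple of $\sqrt{p/n}$, proves the claim. ∎

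### 6.5 Proof of Remark 2.3

**Case 1.** Let $g(x)=\mathbb E[Y|X=x]$ and $x_\theta=Z+(t-\theta^\top Z)\theta$, with $Z$ standard Gaussian. Then $f_\theta^{(j)}(t)=\mathbb E\,\nabla^jg(x_\theta)[\theta^{\otimes j}]$, which is bounded for $j\le3$. Moreover $\mathbb E|x_\theta-x_{\theta'}|\le(|t|+2)|\theta-\theta'|$. This gives the required Lipschitz bound for $j\le2$.

**Case 2.** Here constants depend only on $\sigma$. Put $T_0=\theta^\top X_0$. Let $Q$ be the law of $(Y,X_0)$ reweighted by $\exp\{-(t-T_0)^2/(2\sigma^2)\}$. Then $f_\theta(t)=\mathbb E_QY$, and $\sigma^{2j}f_\theta^{(j)}(t)$ is the joint $Q$-cumulant of $Y$ and $j$ copies of $T_0$.

Under $Q$, the variable $T_0$ is log-concave with variance at most $\sigma^2$, by the Prékopa and Brascamp–Lieb theorems. Its central moments are therefore bounded, and so is $f_\theta^{(j)}$ for $j\le3$.

Differentiate in $\theta$ along a great circle with unit velocity $v$. For $j\le2$, the derivative of $f_\theta^{(j)}(t)$ is a polynomial in $t$ and in the $Q$-moments of $(Y,T_0,v^\top X_0)$. Since $\mathbb P(|T_0|\le2)\ge3/4$, the density of $Q$ is at most $Ce^{Ct^2}$. The variables $T_0$ and $v^\top X_0$ have exponential tails under $\mathbb P$. Hence their $k$-th absolute moments under $Q$ are at most $C_k(1+t^2)^k$. The derivative is thus bounded by $C(1+|t|)^C$, and (Cond$_f$) follows for large $L$. ∎
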